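\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
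\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}

\title[Convergence orders of bounded degree SOS hierarchies]{Convergence orders of bounded degree SOS hierarchies for SPLD polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the speed of the bounded degree SOS hierarchy BSOS-SPLD, whose asymptotic convergence was proved by Jiao, Lee and Thao (arXiv:2502.11343).
Under the strong second-order sufficient condition, the error of the $k$-th relaxation is $O(k^{-1-\lfloor r/\kappa\rfloor})$, where $2r$ is the fixed SOS degree and $\kappa$ depends only on the problem.
Semidefinite blocks of fixed size therefore achieve any prescribed polynomial order.
For generic problems and large $r$, the convergence is finite, geometric or polynomial, and an algebraic criterion decides which case occurs.
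The polynomial case occurs on an open set of objectives.
For generic problems with affine constraints and large enough univariate blocks, we determine the exact order.
The results also cover the standard BSOS hierarchy (Lasserre et al.\ in EURO J Comput Optim 5:87--117, 2017).
\end{abstract}

\maketitle

\section{Introduction}

In the bounded degree SOS (BSOS) hierarchy of Lasserre, Toh and Yang \cite{Las13,LTY}, the size of the semidefinite constraint is chosen once, and only nonnegative scalar variables are added as the relaxation order $k$ grows.
We ask what the fixed semidefinite part contributes to the speed of convergence.
The problem under consideration is
\begin{equation}\label{P}
\inf_{\bx\in\R^n}\ \{f_0(\bx)\colon 0\le f_i(\bx)\le 1,\ i=1,\ldots,m\},\tag{P}
\end{equation}
where $f_0,\ldots,f_m$ are real polynomials.
Jiao, Lee and Thao \cite{JLT} adapted BSOS to \emph{separable plus lower degree} (SPLD) polynomials.
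These have the form $\sum_ju_j(x_j)+l(\bx)$, where $l$ has lower degree than the separable part.
Their hierarchy BSOS-SPLD uses one multivariate sum of squares (SOS) of degree $2r$ and univariate ones of degrees $2d_1,\ldots,2d_n$.
Their main theorem \cite[Theorem~3.1]{JLT} says that, for fixed $\bfd=(d_1,\ldots,d_n)$ and $r$, the error $e_k$ of the $k$-th relaxation tends to zero.
Its proof sets all the SOS terms to zero and gives no rate.

The closest earlier results fall into four groups.
\begin{itemize}
\item[(i)] Error bounds for the underlying linear programming (LP) hierarchy also bound $e_k$.
De Klerk and Laurent \cite{dKL} obtained $O(1/k)$ on the hypercube.
For general compact sets, the degree bounds of Heijmans-Kuryatnikova, Vera and Zuluaga \cite{HVZ} give $O(k^{-1/(2L)})$, where $L\ge1$ is a {\L}ojasiewicz exponent.
These bounds need no optimality conditions, and they make no use of the SOS terms.
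\item[(ii)] Bounded degree hierarchies are known to be exact for SOS-convex problems and under rank conditions \cite{JLT,LTY}; see \cite{DW,YJL} for recent variants.
Lasserre \cite{Las02,Las13} found obstructions to the exactness of the LP hierarchy by evaluating a certificate at a minimizer.
\item[(iii)] For the standard Lasserre hierarchy, Nie \cite{Nie}, building on Marshall \cite{Mar}, proved finite convergence under classical optimality conditions, and hence generically.
Worst-case degree bounds for SOS representations are given in \cite{TB}.
There the constraints carry SOS multipliers whose degrees grow with the order.
\item[(iv)] Schweighofer \cite{Sch} and Burgdorf, Scheiderer and Schweighofer \cite{BSS} gave criteria for a polynomial with zeros to belong to an Archimedean semiring.
\end{itemize}

\subsection*{Contributions}
We strengthen \cite[Theorem~3.1]{JLT} as follows.
The additional hypotheses in (C1)--(C3) hold for almost every objective when the constraints are regular (Proposition~\ref{prop:generic}).
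\begin{itemize}
\item[(C1)] Under the strong second-order sufficient condition, there is a constant $\kappa$ such that
\[
e_k=O\bigl(k^{-1-\lfloor r/\kappa\rfloor}\bigr)\quad\text{for all fixed $\bfd$ and $r$}
\]
(Theorem~\ref{thm:upper}).
To our knowledge, no earlier rate for a bounded degree hierarchy improves with the SOS degree.
Such a rate cannot be derived from the LP hierarchy (Remark~\ref{rem:LP}).
\item[(C2)] For fixed $\bfd$ and $r$, we define a contact order $\nu$.
When it is finite, we prove that $e_k=\Omega(k^{-\nu})$.
Generically, $e_k=\Theta(k^{-\nu})$ whenever $\nu<\min_j\max\{r,d_j\}$ (Theorem~\ref{thm:exact}).
For affine constraints this gives a complete answer when the $d_j$ are equal and large enough (Corollary~\ref{cor:affine}).
\item[(C3)] For large $r$, a generic problem exhibits finite, geometric or polynomial convergence (Theorem~\ref{thm:three}).
Finite convergence occurs exactly when $f_0-\val\eqref{P}$ is SOS modulo the active constraints.
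It fails on an open set of objectives for all $\bfd$ and $r$, so Nie's theorem does not extend to these hierarchies.
\item[(C4)] On the hypercube, with an interior minimizer, we characterize when the univariate blocks alone give arbitrarily high order (Theorem~\ref{thm:sep}).
\end{itemize}
Only (C4) uses the SPLD form of the data.
The choice $d_1=\cdots=d_n=r$ gives the standard BSOS hierarchy.

\subsection*{Outline}
Section~\ref{sec:2} contains notation and two positivity lemmas.
Section~\ref{sec:3} establishes convergence of arbitrary order.
Section~\ref{sec:4} treats lower bounds, exact orders and finite convergence.
Examples are given in Section~\ref{sec:5} and conclusions in Section~\ref{sec:6}.
The two longest proofs are in the Appendix.

\section{Preliminaries}\label{sec:2}

Let $\N=\{0,1,\ldots\}$.
We write $\R[\bx]_d$ for the polynomials of degree at most $d$, $\Sigma[\bx]$ for the SOS polynomials, and $\Sigma[\bx]_d:=\Sigma[\bx]\cap\R[\bx]_{2d}$.
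The maximal ideal of a point $\va$ is $\fm_\va$.
In a polynomial identity, $O(\|\bx-\va\|^N)$ stands for an element of $\fm_\va^N$.

Put $g_i:=f_i$ and $g_{m+i}:=1-f_i$ for $i=1,\ldots,m$.
The feasible set of \eqref{P} is $\K=\{\bx\colon g_i(\bx)\ge0,\ i=1,\ldots,2m\}$, and $I(\bx):=\{i\colon g_i(\bx)=0\}$ is the active set at $\bx$.
Let $\cH_k$ be the convex cone generated by the products $g^\ba=\prod_ig_i^{\alpha_i}$ with $|\ba|\le k$, and let $\cH:=\bigcup_k\cH_k$.
Note that $\cH_k\cH_l\subset\cH_{k+l}$.
The hypothesis of \cite[Theorem~3.1]{JLT} is in force throughout the paper.

\begin{assumption}\label{ass:1}
The set $\K$ is nonempty and compact, and $1,f_1,\ldots,f_m$ generate the algebra $\R[\bx]$.
\end{assumption}

For $\bfd\in\N^n$ and $r\in\N$, let
\[
\cC:=\Sigma[\bx]_r+\Sigma[x_1]_{d_1}+\cdots+\Sigma[x_n]_{d_n}.
\]
This cone is closed, because its summands are closed cones of nonnegative polynomials of bounded degree.
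The $k$-th BSOS-SPLD relaxation is
\begin{equation}\label{D}
\sup\ \{\mu\in\R\colon f_0-\mu\in\cC+\cH_k\}.\tag{${\rm D}_k^{\bfd,r}$}
\end{equation}
We set $f:=f_0-\val\eqref{P}$ and
\[
e_k:=\val\eqref{P}-\val\eqref{D}=\inf\{\epsilon\colon f+\epsilon\in\cC+\cH_k\}\ge0.
\]
All asymptotic notation refers to $k\to\infty$, with constants that may depend on the problem, $\bfd$ and $r$.

The dual (moment) relaxation minimizes $\Lambda(f_0)$ over the linear functionals $\Lambda$ with $\Lambda(1)=1$ and $\Lambda\ge0$ on $\cC+\cH_k$.
Its value lies between $\val\eqref{D}$ and $\val\eqref{P}$, so our upper bounds apply to it.
Wherever we prove a lower bound, all $g_i$ are positive on some ball.
The uniform measure on that ball is strictly feasible for the dual, so the two values coincide.

\begin{lemma}[Krivine--Stengle's Positivstellensatz \cite{Kri}, {\cite[Theorem~1]{LTY}}]\label{lem:KS}
Every polynomial that is positive on $\K$ belongs to $\cH$.
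\end{lemma}

We often use the following consequence of compactness.
If $p\ge0$ on a compact set and $A>0$ at the zeros of $p$ in that set, then $A+Mp>0$ on the set for all large $M$.
The next lemma is a variant of the ``basic lemma'' of \cite{KMS} and of the criteria in \cite{BSS,Sch}.

\begin{lemma}\label{lem:absorb}
Let $p,w_1,\ldots,w_N$ be polynomials that are nonnegative on $\K$.
Suppose that $p=\sum_iA_iw_i$, where each polynomial $A_i$ is positive at the zeros of $p$ in $\K$.
Then $p=\sum_i\widetilde A_iw_i$ with $\widetilde A_i\in\cH$.
\end{lemma}

\begin{proof}
Choose $c>0$ such that $t:=1-c\sum_iw_i$ takes values in $(0,1]$ on $\K$.
The identity $p=pt^M+p(1-t)\sum_{j<M}t^j$ gives $p=\sum_i\widetilde A_iw_i$ with
\[
\widetilde A_i:=A_it^M+cp\sum_{j=0}^{M-1}t^j\ \ge\ t^M(A_i+cMp)\quad\text{on }\K.
\]
For large $M$ the right side is positive on $\K$, and Lemma~\ref{lem:KS} applies.
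\end{proof}

\section{Convergence of arbitrary order}\label{sec:3}

In this section, we first show that the cones $\cH_k$ approximate a polynomial quickly when its zeros are flat.
We then make the zeros of $f$ flat by subtracting a single SOS polynomial that does not depend on $k$.

\subsection{Polynomials with flat zeros}

For an integer $s\ge1$, let $\cA_s$ be the set of polynomials $p$ for which there is $c\ge0$ with $p+ck^{-s}\in\cH_k$ for all large $k$.
It is equivalent to require $p+ck^{-s}\in\cH_{bk}$ for some $c$ and some fixed integer $b\ge1$, as one sees by replacing $k$ with $\lfloor k/b\rfloor$.
Clearly $\cH\subset\cA_{s+1}\subset\cA_s$.
Moreover,
\begin{equation}\label{eq:use}
f\in\cC+\cA_s\quad\Longrightarrow\quad e_k=O(k^{-s}).
\end{equation}

Part (b) below rests on the classical limit from Krawtchouk to Hermite polynomials.
A similar gain from vanishing derivatives is known for measure-based upper bounds \cite{SL}.

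\begin{lemma}\label{lem:A}
{\rm(a)} The set $\cA_s$ is closed under sums and products.

{\rm(b)} If $\Phi$ is a positive definite form of degree $2s$ and $\va\in\R^n$, then $\Phi(\bx-\va)\in\cA_s$.
\end{lemma}

\begin{proof}
(a) The claim for sums is clear.
Let $p+\epsilon$ and $q+\epsilon$ lie in $\cH_k$, where $\epsilon=ck^{-s}\le1$.
Fix $M$ with $M-1-p-q\in\cH$.
For large $k$,
\[
pq+M\epsilon=(p+\epsilon)(q+\epsilon)+\epsilon(M-1-p-q)+\epsilon(1-\epsilon)\in\cH_{2k}.
\]

(b) Put $\by:=(\bx-\va)/R$, with $R$ so large that $|y_j|<1$ on $\K$.
Then all $1\pm y_j$ lie in some $\cH_b$.
By homogeneity it suffices to treat $\Phi(\by)=\sum_{|\bb|=2s}\Phi_\bb\by^\bb$.
Let $k>2s$.
For a matrix $\xi\in\{-1,1\}^{n\times k}$ with rows $\xi_j$, set
\[
\pi_\xi:=\prod_{j=1}^n\prod_{l=1}^k\frac{1+\xi_{jl}y_j}{2}\in\cH_{nbk}.
\]
Let $E_i$ be the $i$-th elementary symmetric polynomial in $k$ variables, divided by $\binom ki$.
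Summing over each sign separately gives $\sum_\xi\pi_\xi=1$ and
\[
\Phi(\by)=\sum_\xi c_\xi\pi_\xi,\qquad c_\xi:=\sum_{|\bb|=2s}\Phi_\bb\prod_{j=1}^nE_{\beta_j}(\xi_j).
\]
Put $u_j:=k^{-1/2}\sum_l\xi_{jl}$.
Since $\xi_{jl}^2=1$, we have
\[
k^{-1/2}u_jE_i(\xi_j)=(1-i/k)E_{i+1}(\xi_j)+(i/k)E_{i-1}(\xi_j).
\]
Hence $k^{i/2}E_i(\xi_j)=P_i(u_j)$ for $i\le2s$, where $P_0=1$, $P_1=u$ and $(1-i/k)P_{i+1}=uP_i-iP_{i-1}$.
As $k\to\infty$, each $P_i$ converges coefficientwise to a monic polynomial of degree $i$.
Thus $k^sc_\xi$ is the value at $(u_1,\ldots,u_n)$ of a polynomial of degree $2s$ whose coefficients stay bounded and whose leading form tends to $\Phi$.
As $\Phi$ is positive definite, there is $c\ge0$ with $k^sc_\xi\ge-c$ for all $\xi$ and all large $k$.
Therefore $\Phi(\by)+ck^{-s}=\sum_\xi(c_\xi+ck^{-s})\pi_\xi\in\cH_{nbk}$.
\end{proof}

\begin{definition}
A polynomial $p$ is \emph{$s$-flat} at $\va\in\K$ if
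\[
p=\sum_{i\in I}B_ig_i+\Phi(\bx-\va)+O(\|\bx-\va\|^{2s+1})
\]
for some $I\subset I(\va)$, polynomials $B_i$ with $B_i(\va)>0$, and a positive definite form $\Phi$ of degree $2s$.
\end{definition}

\begin{proposition}\label{prop:flat}
Let $Z\subset\K$ be finite and nonempty.
If $p$ is positive on $\K\setminus Z$ and $s$-flat at every point of $Z$, then $p\in\cA_s$.
\end{proposition}

\begin{proof}
Fix $\va\in Z$.
For small $\epsilon>0$, the forms
\[
w_\bb^\pm:=\Phi(\bx-\va)\pm\epsilon(\bx-\va)^\bb,\qquad|\bb|=2s,
\]
are positive definite in $\bx-\va$, and their average is $\Phi(\bx-\va)$.
Every element of $\fm_\va^{2s+1}$ is a combination of the differences $w_\bb^+-w_\bb^-$ with coefficients in $\fm_\va$.
Let $G_\va$ be the family consisting of the $w_\bb^\pm$ and the $g_i$, $i\in I$.
Then
\begin{equation}\label{eq:local}
p=\sum_{w\in G_\va}A^\va_w\,w\quad\text{with}\quad A^\va_w(\va)>0.
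\end{equation}

Let $G$ be the family of all products $w=\prod_{\va\in Z}w_\va$ with $w_\va\in G_\va$.
Its members are nonnegative on $\K$, and they lie in $\cA_s$ by Lemma~\ref{lem:A}.
The ideals $(G_\va)\supset\fm_\va^{2s}$ are pairwise comaximal.
So their intersection equals their product, and $p\in(G)$.

Put $V_\va:=\prod_{\vb\in Z\setminus\{\va\}}\sum_{w\in G_\vb}w$.
Then $V_\va(\va)>0$ and $V_\va p=\sum_{w\in G}A^\va_{w_\va}w$.
Choose polynomials $u_\va$ with $u_\va(\va)=1/V_\va(\va)$ that vanish on $Z\setminus\{\va\}$, and write
\[
p=\sum_{\va\in Z}u_\va(V_\va p)+\Bigl(1-\sum_{\va\in Z}u_\va V_\va\Bigr)p.
\]
The last bracket vanishes on $Z$.
Expanding the factor $p$ next to it by means of $p\in(G)$, we obtain $p=\sum_{w\in G}A_ww$ with $A_w(\va)=u_\va(\va)A^\va_{w_\va}(\va)>0$ for all $\va\in Z$.
By Lemma~\ref{lem:absorb}, the coefficients can be taken in $\cH$.
Hence $p\in\cA_s$.
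\end{proof}

\subsection{The convergence order of BSOS-SPLD}

We now impose the strong second-order sufficient condition.
Neither linear independence of the active gradients nor strict complementarity is needed here.

\begin{assumption}\label{ass:2}
For each global minimizer $\va$ of \eqref{P}, there are $I_\va\subset I(\va)$ and $\lambda_i>0$, $i\in I_\va$, such that $f_0-\sum_{i\in I_\va}\lambda_ig_i$ has zero gradient at $\va$, and its Hessian at $\va$ is positive definite on $\{\mathbf v\colon\nabla g_i(\va)^T\mathbf v=0,\ i\in I_\va\}$.
\end{assumption}

Define the usual augmented Lagrangian $L_\va$ by
\begin{equation}\label{eq:aug}
f=\sum_{i\in I_\va}(\lambda_i-\gamma g_i)g_i+L_\va.
\end{equation}
For large $\gamma$, it has value zero, gradient zero and a positive definite Hessian at $\va$.
Thus $f$ is $1$-flat at $\va$.
In particular, the set $Z$ of global minimizers is discrete, and hence finite.

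\begin{proposition}\label{prop:flatten}
Under Assumption~\ref{ass:2}, there is an integer $\kappa_0\ge1$ with the following property.
For every odd $N\ge1$ there exists $\sigma\in\Sigma[\bx]_{\kappa_0N}$ such that $f-\sigma$ is positive on $\K\setminus Z$ and $(N+1)$-flat at every point of $Z$.
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:2}, there is an integer $\kappa\ge1$, depending only on $f_0,\ldots,f_m$, such that for all fixed $\bfd\in\N^n$ and $r\in\N$,
\[
0\le\val\eqref{P}-\val\eqref{D}=O\bigl(k^{-1-\lfloor r/\kappa\rfloor}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\kappa:=2\kappa_0$ and $s:=1+\lfloor r/\kappa\rfloor$.
If $s=1$, put $\sigma:=0$.
Otherwise, let $N$ be the odd number in $\{s-1,s\}$ and take $\sigma$ from Proposition~\ref{prop:flatten}.
Since $\kappa_0N\le2\kappa_0(s-1)\le r$, we have $\sigma\in\cC$.
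In both cases $f-\sigma\in\cA_s$ by Proposition~\ref{prop:flat}, and \eqref{eq:use} applies.
\end{proof}

\section{Exact orders and finite convergence}\label{sec:4}

\subsection{Fast convergence forces high contact}

Call $\va\in\K$ \emph{regular} if the gradients $\nabla g_i(\va)$, $i\in I(\va)$, are linearly independent.
At such a point, choose a tuple $\bz$ of $n-|I(\va)|$ of the functions $x_j-a_j$ that completes $(g_i)_{i\in I(\va)}$ to a local coordinate system.
In these coordinates, $\K$ is given near $\va$ by $g_i\ge0$, $i\in I(\va)$.
In particular, all $g_i$ are positive on some ball.

Let $\varphi(\bz)\in\K$ be the point with coordinates $(0,\bz)$.
For a polynomial $p$, let $\ord_\va p\in\N\cup\{\infty\}$ be the vanishing order at $0$ of the analytic function $p\circ\varphi$.
If $p\ge0$ on $\K$, this order is even or infinite.
Put $\delta_\va:=\prod_{i\in I(\va)}\deg g_i$, an empty product being $1$.

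\begin{lemma}\label{lem:harnack}
Let $\va\in\K$ be regular, and let $q\in\N$.
\begin{itemize}
\item[(a)] If $p\in\R[\bx]_q$, then $\ord_\va p\le\delta_\va q$ or $\ord_\va p=\infty$.
\item[(b)] For each multi-index $\bb$ there is $c_\bb$ such that, for all $k\ge1$ and $p\in\cH_k\cap\R[\bx]_q$, the Taylor coefficient $P_\bb$ of $P:=p\circ\varphi$ at $0$ satisfies
\[
|P_\bb|\le c_\bb\,k^{|\bb|/2}\,p(\va).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both claims are trivial if $|I(\va)|=n$, so let $|I(\va)|<n$.

(a) Suppose that $0<\ord_\va p<\infty$.
Choose a line through $\bz=0$ on which $p\circ\varphi$ is not identically zero.
The linear equations of this line, the equations $g_i=0$ for $i\in I(\va)$, and $p=0$ form a system of $n$ equations in $\bx$.
The point $\va$ is an isolated complex solution.
Its multiplicity is the vanishing order of $p\circ\varphi$ on the line, which is at least $\ord_\va p$.
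By B\'ezout's inequality \cite[Section~12.3]{Ful}, the multiplicity of an isolated solution is at most the product of the degrees, hence at most $\delta_\va q$.

(b) Let $N:=\delta_\va q$ and $\|P\|_\eta:=\sum_{|\bb|\le N}|P_\bb|\eta^{|\bb|}$.
By (a), $\|\cdot\|_1$ is a norm on the finite-dimensional space $E:=\{p\circ\varphi\colon p\in\R[\bx]_q\}$.
So for small $\eta$, on the ball $\|\bz\|\le2\eta$, each $P\in E$ differs from its Taylor polynomial of degree $N$ by at most a constant times $\eta^{N+1}\|P\|_1\le\eta\|P\|_\eta$.
Rescale $\bz$ by $\eta$ and use the equivalence of norms on polynomials of degree at most $N$.
This gives $\eta_0\in(0,1]$ and $C>0$ with
\begin{equation}\label{eq:doubling}
C^{-1}\|P\|_\eta\le\max_{\|\bz\|\le\eta}|P(\bz)|\le\max_{\|\bz\|\le2\eta}|P(\bz)|\le C\|P\|_\eta
\end{equation}
for all $P\in E$ and $0<\eta\le\eta_0$.
Shrinking $\eta_0$, we may assume that for $i\notin I(\va)$ and $\|\bz\|\le2\eta_0$, the function $g_i\circ\varphi$ is positive and the Hessian of its logarithm has norm at most some $b$.

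Now let $p\in\cH_k\cap\R[\bx]_q$ and $\eta:=\eta_0/\sqrt k$.
Products that contain an active constraint vanish on the image of $\varphi$.
So $P$ is a nonnegative combination of functions $h=g^\ba\circ\varphi$ with $|\ba|\le k$ that involve only inactive constraints.
The Hessian of $\log h$ has norm at most $bk$.
Hence $h(\bz)^2\le e^{b}h(0)h(2\bz)$ for $\|\bz\|\le\eta$, and the Cauchy--Schwarz inequality gives
\[
P(\bz)^2\le e^bP(0)P(2\bz),\qquad\|\bz\|\le\eta.
\]
By \eqref{eq:doubling}, $\|P\|_\eta\le e^bC^3p(\va)$.
This proves the claim for $|\bb|\le N$.
For $|\bb|>N$, it follows because $|P_\bb|$ is at most a constant times $\|P\|_1\le\eta^{-N}\|P\|_\eta$.
\end{proof}

From now on, we write
\[
D_+:=\max\{r,d_1,\ldots,d_n,\lceil\deg(f_0)/2\rceil\},\qquad D_-:=\min_j\max\{r,d_j\}.
\]

\begin{lemma}\label{lem:limit}
Suppose that $\K$ has a regular point and that $\liminf_kk^se_k=0$ for some $s\in\N$.
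Then there is $\sigma\in\cC$ such that $f-\sigma\ge0$ on $\K$ and $\ord_\va(f-\sigma)\ge2s+2$ at every regular global minimizer $\va$.
\end{lemma}

\begin{proof}
Along a subsequence, $f+\epsilon_k=\sigma_k+p_k$ with $k^s\epsilon_k\to0$, $\sigma_k\in\cC$ and $p_k\in\cH_k$.
Note that $\deg p_k\le2D_+$.
We have $0\le\sigma_k\le f+\epsilon_k$ on $\K$, which has nonempty interior.
So we may assume that $\sigma_k\to\sigma\in\cC$.
Then $p_k\to f-\sigma$, and this limit is nonnegative on $\K$.
At a regular global minimizer, $p_k(\va)\le\epsilon_k$.
By Lemma~\ref{lem:harnack}(b), the Taylor coefficients of $p_k\circ\varphi$ of order at most $2s$ tend to zero.
Thus $\ord_\va(f-\sigma)>2s$, and this order is even or infinite.
\end{proof}

\subsection{The exact order for fixed degrees}

The next assumption consists of the optimality conditions used in \cite{Nie}, together with uniqueness of the minimizer and regularity along its face.

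\begin{assumption}\label{ass:3}
The problem \eqref{P} has a unique global minimizer $\va$, Assumption~\ref{ass:2} holds with $I_\va=I:=I(\va)$, and every point of $\F:=\{\bx\in\K\colon g_i(\bx)=0,\ i\in I\}$ is regular.
\end{assumption}

Put $\psi:=\|\bx-\va\|^2+\sum_{i\in I}g_i$.
By \eqref{eq:aug} and compactness, $f\ge\epsilon\psi$ on $\K$ for all small $\epsilon>0$.

\begin{definition}
The \emph{contact order} of a polynomial $q$ that is nonnegative on $\K$ is
\[
\nu(q):=\sup\{\tfrac12\ord_\va(q-\sigma)\colon\sigma\in\cC,\ q-\sigma\ge0\text{ on }\K\}.
\]
Let $\nu:=\nu(f)$.
We call \eqref{P} \emph{stable} for $(\bfd,r)$ if $\nu(f-\epsilon\psi)=\nu$ for some $\epsilon>0$ with $f\ge\epsilon\psi$ on $\K$.
\end{definition}

By Lemma~\ref{lem:harnack}(a), the supremum is attained.
Moreover, either $\nu=\infty$, or $\nu$ is an integer with $1\le\nu\le\delta_\va D_+$.
Both of our conditions are generic.

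\begin{proposition}\label{prop:generic}
Suppose that every point of $\K$ is regular.
Let $\mathcal V$ be a finite-dimensional space of polynomials containing $1$, all $x_j$ and $x_j^2$, and $f_1,\ldots,f_m$.
Then, for almost every $f_0\in\mathcal V$, Assumption~\ref{ass:3} holds and \eqref{P} is stable for all $(\bfd,r)$.
\end{proposition}

\begin{proof}
The first claim is a classical application of Sard's theorem \cite{SR}.
Fix $f_0$ and consider the objectives $f_0+\mathbf c^T\bx$.
For each $I$, consider the map $(\bx,\lambda)\mapsto\sum_{i\in I}\lambda_i\nabla g_i(\bx)-\nabla f_0(\bx)$ on the $n$-dimensional manifold $\{\bx\in\K\colon I(\bx)=I\}\times\R^I$.
Almost every $\mathbf c$ is a regular value of all these maps and avoids the images of the sets $\{\lambda_i=0\}$.
For such $\mathbf c$, every minimizer has positive multipliers and a nonsingular, hence positive definite, reduced Hessian.
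The minimizer is unique wherever the optimal value, a concave function of $\mathbf c$, is differentiable.
By Fubini's theorem, the set $\mathcal U$ of objectives satisfying Assumption~\ref{ass:3} has full measure in $\mathcal V$.

Fix $(\bfd,r)$.
The function $f_0\mapsto\nu$ takes finitely many values on $\mathcal U$.
The condition $\ord_\va p\ge2s$ says that $|p|\le M\|\bx-\va\|^{2s}$ on $\F$ for some $M$.
So the level sets of this function are semialgebraic by the Tarski--Seidenberg theorem, and almost every $f_0$ is interior to its level set.
For small $\epsilon$, the objective $f_0-\epsilon\psi\in\mathcal V$ has the same minimizer and optimal value as $f_0$.
Hence every such $f_0$ gives a stable problem.
Finally, there are only countably many pairs $(\bfd,r)$.
\end{proof}

For instance, $\mathcal V$ may be the space of all $\sum_ju_j(x_j)+l(\bx)$ with suitable degree bounds on the $u_j$ and on $l$.
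Thus the conditions are generic within the SPLD class.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:3} hold, and fix $\bfd$ and $r$.
\begin{itemize}
\item[(a)] If $\nu<\infty$, then $e_k=\Omega(k^{-\nu})$.
\item[(b)] If \eqref{P} is stable and $D_-\ge2$, then $e_k=O(k^{-s})$ with $s:=\min\{\nu,D_--1\}$.
In particular, $e_k=\Theta(k^{-\nu})$ if also $\nu<D_-$.
\item[(c)] If \eqref{P} is stable, $D_-\ge1$, $\nu=\infty$, and the $g_i$, $i\in I$, are affine, then $e_k=0$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:limit} with $s=\nu$.
For (b) and (c), stability gives
\[
f=\sigma+p+\epsilon\psi,\qquad\sigma\in\cC,\quad p\ge0\text{ on }\K,\quad\ord_\va p=2\nu.
\]

(b) Let $\by:=\bx-\va$, $R>\operatorname{diam}\K$ and $p_j:=y_j^{2s}(R^2-y_j^2)$.
For small $c>0$, the polynomial $\sigma_j:=y_j^2-cp_j$ is nonnegative on $\R$.
Its degree is $2s+2\le2D_-$, so $\sigma_j\in\cC$.
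The polynomial
\[
q:=f-\sigma-\epsilon\sum_j\sigma_j=p+\epsilon\sum_{i\in I}g_i+\epsilon c\sum_jp_j
\]
is positive on $\K\setminus\{\va\}$.
Taylor expansion in the coordinates $((g_i)_{i\in I},\bz)$ gives
\[
p=\sum_{i\in I}B_ig_i+\Psi(\bz)+O(\|\bx-\va\|^{2s+1}),
\]
with polynomials $B_i$ and a form $\Psi$ of degree $2s$, possibly zero.
Since $p\ge0$ on $\K$, we have $B_i(\va)\ge0$ and $\Psi\ge0$.
Hence $q$ is $s$-flat at $\va$, with coefficients $B_i+\epsilon$ and form $\Psi+\epsilon cR^2\sum_jy_j^{2s}$.
Now apply Proposition~\ref{prop:flat} and \eqref{eq:use}.

(c) Here $p$ vanishes on the affine space $\{g_i=0,\ i\in I\}$, so $p=\sum_{i\in I}B_ig_i$.
Let $\bx\in\F$ and $i\in I$.
By regularity, there is a curve in $\K$ starting at $\bx$ along which $g_i$ becomes positive while the other active constraints stay zero.
Hence $B_i(\bx)\ge0$.
The polynomial $p+\epsilon\sum_{i\in I}g_i=\sum_{i\in I}(B_i+\epsilon)g_i$ is nonnegative on $\K$, and its zeros in $\K$ lie in $\F$.
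So it belongs to $\cH$ by Lemma~\ref{lem:absorb}.
As $\sigma+\epsilon\|\bx-\va\|^2\in\cC$, we get $f\in\cC+\cH$.
\end{proof}

\begin{corollary}\label{cor:affine}
Let Assumption~\ref{ass:3} hold, and let the $g_i$, $i\in I$, be affine.
Let $d_1=\cdots=d_n=d\ge r$ with $2d>\deg f_0$, and let \eqref{P} be stable.
Then either $\nu=\infty$ and $e_k=0$ for large $k$, or $\nu\in\{1,\ldots,d-1\}$ and $e_k=\Theta(k^{-\nu})$.
\end{corollary}

\begin{proof}
We have $D_-=D_+=d$, so it suffices to show that $\nu\ge d$ implies $\nu=\infty$.
Let $\sigma$ attain $\nu\ge d$.
Since $\varphi$ is affine, $P:=(f-\sigma)\circ\varphi$ is a nonnegative form of degree $2d$.
As $\deg f<2d$, the form $-P$ is the part of degree $2d$ of $\sigma\circ\varphi$, which is also nonnegative.
Hence $P=0$.
\end{proof}

\begin{remark}[Comparison with the LP hierarchy]\label{rem:LP}
Let Assumption~\ref{ass:3} hold with $|I|<n$.
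Then $\ord_\va f=2$ by \eqref{eq:aug}.
For $\bfd=0$ and $r=0$ this gives $\nu=1$, so the LP hierarchy has error $\Theta(1/k)$.
Every order above $1$ is then due to the fixed SOS blocks.
\end{remark}

\subsection{Finite, geometric and polynomial convergence}

Under Assumption~\ref{ass:3}, consider the ideals
\[
J:=(g_i\colon i\in I)\ \subset\ \fp:=\{p\in\R[\bx]\colon\ord_\va p=\infty\}.
\]
Both are zero if $I=\emptyset$.

\begin{theorem}\label{thm:three}
Let Assumption~\ref{ass:3} hold.
There is $r_0$ such that the following statements hold for all fixed $r\ge r_0$ and $\bfd\in\N^n$.
\begin{itemize}
\item[(a)] If $f\in\Sigma[\bx]+J$, then $e_k=0$ for all large $k$.
\item[(b)] If $f\in\Sigma[\bx]+\fp$ but $f\notin\Sigma[\bx]+J$, then there are $\theta_1,\theta_2\in(0,1)$ with $\theta_1^k\le e_k\le\theta_2^k$ for all large $k$.
\item[(c)] If $f\notin\Sigma[\bx]+\fp$, then $e_k=\Omega(k^{-\delta_\va D_+})$ and $e_k=O(k^{-1-\lfloor r/\kappa\rfloor})$.
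\end{itemize}
In cases {\rm(b)} and {\rm(c)}, $e_k>0$ for every choice of $k$, $\bfd$ and $r$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For the standard BSOS hierarchy, $D_+=r$ when $r$ is large.
So in case (c), both exponents grow linearly with $r$, and the linear growth in Theorem~\ref{thm:upper} is optimal.

\subsection{The role of the univariate blocks}

The univariate blocks have size only $d_j+1$.
It is therefore natural to keep $r$ fixed and enlarge $\bfd$, as is done in \cite[Section~4]{JLT}.
The next result needs no second-order condition.

\begin{theorem}\label{thm:sep}
Let $m=n$ and $f_j=x_j$ for $j=1,\ldots,n$, so that $\K=[0,1]^n$.
Let $f_0=\sum_ju_j(x_j)+l(\bx)$ have a global minimizer $\va\in(0,1)^n$ on $\K$, and fix $r$ with $2r\ge\deg l$.
\begin{itemize}
\item[(a)] Suppose that $f=\sigma+q$, where $\sigma\in\Sigma[\bx]_r$ and $q$ is separable and nonnegative on $\K$.
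Then there is $\kappa_1$ such that $e_k=O(k^{-s})$ for every integer $s\ge1$ and every $\bfd$ with $\min_jd_j\ge\kappa_1s$.
\item[(b)] Otherwise, $e_k=\Omega(k^{-r})$ for every $\bfd$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) After shifting constants, $q=\sum_jq_j(x_j)$ with $q_j\ge0$ on $[0,1]$.
Write a nonzero $q_j$ as $v_j^2\widetilde q_j$.
Here $\widetilde q_j$ has the same zeros in $(0,1)$ as $q_j$, each of multiplicity two, and at most simple zeros at $0$ and $1$.
If $\widetilde q_j>0$ on $[0,1]$, put $\tau_j:=0$.
Otherwise, minimizing $\widetilde q_j$ on $[0,1]$ satisfies Assumption~\ref{ass:2}.
In that case, let $\tau_j$ be the SOS polynomial of Proposition~\ref{prop:flatten} for the odd $N\in\{s,s+1\}$.

In both cases, $v_j^2\tau_j\in\Sigma[x_j]_{\kappa_1s}$ with $\kappa_1$ independent of $s$.
The polynomial $q_j-v_j^2\tau_j$ is nonzero and nonnegative on $[0,1]$, and its zeros in $(0,1)$ have even multiplicity at least $2s$.
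So it is a product of powers of $x_j$ and $1-x_j$, factors $(x_j-c)^{2s'}$ with $s'\ge s$, and a polynomial positive on $[0,1]$.
It lies in $\cA_s$ by Lemmas~\ref{lem:KS} and~\ref{lem:A}.
Summing over $j$ gives $f\in\cC+\cA_s$.

(b) Suppose that $\liminf_kk^re_k=0$.
By Lemma~\ref{lem:limit}, $f=\sigma+\sum_j\sigma_j+p$ with $\sigma\in\Sigma[\bx]_r$, $\sigma_j\in\Sigma[x_j]_{d_j}$, $p\ge0$ on $\K$ and $p\in\fm_\va^{2r+2}$.
Expand $p$ in powers of $\bx-\va$.
Its nonseparable monomials come from $l-\sigma$, so they have degree at most $2r$ and must vanish.
Hence $q:=p+\sum_j\sigma_j$ is separable, and we are in case (a).
\end{proof}

\section{Examples}\label{sec:5}

All data in this section are SPLD polynomials.
Except in Example~\ref{ex:geo}, the constraints are $0\le x_j\le1$, and $y_j:=x_j-\frac12$.

\begin{example}[Every integer order occurs]
Let $f_0=f=\sum_j(y_j^2-y_j^4)$, and suppose that $s:=D_--1\ge1$.
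We have
\[
y^2-y^4=y^2(1-y^2)^2\sum_{i=0}^{s-2}y^{2i}+y^{2s}(1-y^2).
\]
The first term is SOS of degree at most $2D_-$, so $f\in\cC+\cA_s$.
Conversely, suppose that some $\sigma$ attains $\nu\ge D_-$.
Restrict to the $y_j$-axis for an index $j$ with $\max\{r,d_j\}=D_-$.
There $f-\sigma=cy_j^{2D_-}$ with $c\ge0$, so $y_j^2-y_j^4\ge0$ on $\R$, which is false.
Hence $\nu\le s$, and Theorem~\ref{thm:exact}(a) gives
\[
e_k=\Theta\bigl(k^{-(D_--1)}\bigr).
\]

Every small perturbation of $f_0$ of bounded degree still has a unique, nondegenerate, interior minimizer on $\K$, and takes smaller values outside $\K$.
It therefore falls under Theorem~\ref{thm:three}(c).
Thus, on an open set of objectives, no choice of $\bfd$ and $r$ gives finite, or even geometric, convergence.
\end{example}

\begin{example}[Geometric convergence]\label{ex:geo}
Let $n=1$, $f_0=x$, $f_1=x(x+1)/2$ and $f_2=(2x+1)/4$.
Then $\K=[0,1]$, $\va=0$, $J=(x^2+x)$ and $\fp=(x)$.
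We have $f\in\fp$, while $f\notin\Sigma[x]+J$ because $f(-1)<0$.
So Theorem~\ref{thm:three}(b) applies.
\end{example}

\begin{example}[Univariate blocks may not help]
Let
\[
f_0=y_1^2(\tfrac75+y_1)+y_2^2(\tfrac75-y_2)-2y_1y_2.
\]
On $\K$, both brackets are positive, and their product is at least $\frac75\cdot\frac9{10}>1$ when $y_1y_2>0$.
So $\by=0$ is the unique minimizer, and it is nondegenerate.
Suppose that $f=\sigma+q$ as in Theorem~\ref{thm:sep}(a) with $r=1$.
Then $\sigma=c_1y_1^2+c_2y_2^2-2y_1y_2$ with $c_1c_2\ge1$.
However, $\sigma\le f$ on the two axes forces $0\le c_1,c_2\le\frac9{10}$.
Hence $e_k=\Theta(1/k)$ for $r=1$ and every $\bfd$, whereas the order grows without bound as $r$ increases.
\end{example}

\begin{example}[Assumption~\ref{ass:2} cannot be dropped]
Let $n=2$ and $f_0=y_1^4+y_1^2(1+y_2)$.
The minimizers form the segment $y_1=0$.
If $\liminf_kke_k=0$, Lemma~\ref{lem:limit} gives $\sigma\in\cC$ such that $f-\sigma$ vanishes to order at least four on the open segment.
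Then $y_1^4$ divides $f-\sigma$, so $\sigma$ takes negative values near $\by=(0,-2)$, which is impossible.
Hence $e_k=\Omega(1/k)$ for all $\bfd$ and $r$.
\end{example}

\section{Conclusions and further remarks}\label{sec:6}

We have shown that, under standard optimality conditions, the fixed SOS blocks of BSOS-SPLD control its order of convergence.
They do so by cancelling Taylor terms of $f$ along the active constraints.
Any polynomial order is attainable with blocks of fixed size, while finite convergence requires a global algebraic condition that is not generic.

Our results are asymptotic, and the constants, including $\kappa$, are not made explicit.
They do not describe the first few relaxations.
Indeed, for fixed $k$, enlarging $d_j$ has no effect once $2d_j\ge\max\{2r,\deg f_0,k\max_i\deg f_i\}$, since a higher leading term of the $j$-th block cannot be cancelled.
The exact order for stable problems with $D_-\le\nu<\infty$ remains open.

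\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:flatten}]
All constants below are independent of $N$.
Write $\Delta(\bx):=\operatorname{dist}(\bx,Z)$.

\emph{Step 1: one minimizer.}
Fix $\va\in Z$.
Apply the argument leading to \eqref{eq:local} to $L_\va$, with $s=1$ and $I=\emptyset$.
After rescaling, $L_\va=\sum_jA_jQ_j$, where the $Q_j$ are positive definite quadratic forms in $\bx-\va$ and $A_j(\va)=1$.
Let $\chi_j$ be the Taylor polynomial of degree two at $\va$ of $((1-\|\bx-\va\|^2)/A_j)^{1/2}$.
Then
\[
t_j:=1-A_j\chi_j^2=\|\bx-\va\|^2+O(\|\bx-\va\|^3).
\]
Define
\[
\tau_\va:=\sum_jA_jQ_j(1-t_j^N)=\sum_j(A_j\chi_j)^2Q_j\,(1+t_j+\cdots+t_j^{N-1}).
\]
Since $N$ is odd, the univariate polynomial $1+t+\cdots+t^{N-1}$ is positive on $\R$, and hence SOS.
So $\tau_\va$ is SOS, and its degree is at most a constant times $N$.
By \eqref{eq:aug},
\begin{equation}\label{eq:rest}
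f-\tau_\va=\sum_{i\in I_\va}(\lambda_i-\gamma g_i)g_i+\sum_jA_jQ_jt_j^N.
\end{equation}
Thus $f-\tau_\va$ is $(N+1)$-flat at $\va$, with form $\|\bx-\va\|^{2N}\sum_jQ_j$.

Choose disjoint open balls $U_\va$ of a common radius $\rho$ around the points $\va\in Z$, so small that $\lambda_i-\gamma g_i\ge0$, $A_j\ge\frac12$ and $t_j\ge\frac12\|\bx-\va\|^2$ on $U_\va$.
Put $\K_0:=\K\setminus\bigcup_\va U_\va$.
On this compact set, $f$ is bounded away from zero.
By \eqref{eq:rest}, there are $c>0$ and $M\ge1$ such that $c\Delta\le1$ and $\tau_\va\le M^N$ on $\K$, and
\begin{equation}\label{eq:margin}
f-\tau_\va\ge(c\Delta)^{2N+2}\ \text{ on }\K\cap U_\va,\qquad f\ge(c\Delta)^{2N+2}\ \text{ on }\K_0.
\end{equation}

\emph{Step 2: cutoffs.}
Let $\eta:=1/(2|Z|M)$ and $R>\operatorname{diam}\K$.
For an integer $E\ge1$, set
\[
v_\va:=\Bigl(1-\frac{\|\bx-\va\|^2}{R^2}\Bigr)^E\prod_{\vb\in Z\setminus\{\va\}}\Bigl(1-\frac{\|\bx-\va\|^2}{\|\vb-\va\|^2}\Bigr)^2.
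\]
Then $0\le v_\va\le1$ on $\K\cap U_\va$.
On $\K\setminus U_\va$, the product over $\vb$ is at most a constant times $\Delta$.
This is because it vanishes on $Z\setminus\{\va\}$, and $\|\bx-\va\|\ge\rho$ there.
The first factor tends to zero uniformly on $\K\setminus U_\va$ as $E\to\infty$.
So we can fix $E$ such that $0\le4v_\va\le\eta c\Delta$ on $\K\setminus U_\va$.
With $\ell:=N+1$, let
\[
T_\va:=\sum_{j=\ell}^{2\ell}\binom{2\ell}{j}v_\va^j(1-v_\va)^{2\ell-j}.
\]
On $\K$ we have $0\le T_\va\le\min\{1,(4v_\va)^\ell\}$.
In particular,
\begin{equation}\label{eq:tail}
T_\va^2\le(\eta c\Delta)^{2N+2}\quad\text{on }\K\setminus U_\va.
\end{equation}
Moreover, $v_\va^\ell$ divides $T_\va$, and $(1-v_\va)^{\ell+1}$ divides $1-T_\va$.
We also have $1-v_\va\in\fm_\va^2$, and $v_\va\in\fm_\vb^2$ for $\vb\in Z\setminus\{\va\}$.
Hence $1-T_\va^2\in\fm_\va^{2N+3}$ and $T_\va^2\in\fm_\vb^{2N+3}$.

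\emph{Step 3: gluing.}
Put $\sigma:=\sum_{\va\in Z}T_\va^2\tau_\va$.
It is SOS of degree at most a constant times $N$.
For each $\va\in Z$ we have $\sigma-\tau_\va\in\fm_\va^{2N+3}$, so $f-\sigma$ is $(N+1)$-flat at $\va$.
Finally, \eqref{eq:margin}, \eqref{eq:tail} and $T_\va^2\le1$ give
\[
f-\sigma\ge(c\Delta)^{2N+2}\bigl(1-|Z|M^N\eta^{2N+2}\bigr)>0\quad\text{on }\K\setminus Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
In case (c) we have $\nu\le\delta_\va D_+$ for all $\bfd$ and $r$.
So (c) follows from Theorems~\ref{thm:upper} and~\ref{thm:exact}(a).
Put $\fa:=J$ in case (a) and $\fa:=\fp$ in case (b).
Let $Y\subset\F$ be the zero set of $\fa$ in $\K$, and note that $\va\in Y$.

\emph{Step 1: a multiplier.}
We claim that there is an SOS polynomial $V$ with $V>0$ on $Y$ and $V\fa\subset J$.
In case (a), take $V=1$.
In case (b), the Jacobian criterion shows that the localization of $\R[\bx]/J$ at any point of $\F$ is a regular local ring, and hence a domain.
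At $\va$, this ring embeds in its completion $\R[[\bz]]$ through $p\mapsto p\circ\varphi$.
So $\fp/J$ is the kernel of the localization map at $\va$, and it is a minimal prime.
For $\vb\in Y$, this minimal prime lies in $\fm_\vb/J$, so it becomes zero in the localization at $\vb$.
Since $\fp$ is finitely generated, there is $V_\vb$ with $V_\vb(\vb)\ne0$ and $V_\vb\fp\subset J$.
By compactness, a finite sum of the $V_\vb^2$ serves as $V$.

\emph{Step 2: adjusting the SOS term.}
Let $P_1,\ldots,P_L$ generate $\fa$.
Put $\omega:=c(\sum_{i\in I}g_i+\sum_lP_l^2)$, with $c>0$ so small that $\omega\le1$ on $\K$.
Then $\omega\ge0$ on $\K$, with equality exactly on $Y$.
Since $VP_l\in J$ and $P_l=0$ on $Y$, we can write $V\omega=\sum_{i\in I}C_ig_i$ with $C_i=cV>0$ on $Y$.

Choose $\sigma\in\Sigma[\bx]$ with $f-\sigma\in\fa$, and write $V(f-\sigma)=\sum_{i\in I}B_ig_i$.
As $\sigma(\va)=0$, also $\nabla\sigma(\va)=0$.
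Comparing gradients at $\va$ gives $B_i(\va)=V(\va)\lambda_i>0$.
For $M\ge1$, let $p_M:=f-\sigma(1-\omega)^{2M}$.
Then $p_M=0$ on $Y$, and
\begin{equation}\label{eq:Vp}
Vp_M=\sum_{i\in I}A_ig_i,\qquad A_i:=B_i+\sigma C_i\sum_{l=0}^{2M-1}(1-\omega)^l.
\end{equation}
On $Y$ we have $A_i=B_i+2MfC_i$, and $f>0$ on $Y\setminus\{\va\}$.
So there is $M_0$ such that all $A_i$ are positive on $Y$ for $M\ge M_0$.

Let $U$ be an open neighborhood of $Y$ in $\K$ on which $V$ and the $A_i$ for $M=M_0$ are positive.
At each point of $U\setminus Y$ we have $V\omega>0$, so some $g_i$ with $i\in I$ is positive there.
Hence $p_M\ge p_{M_0}>0$ on $U\setminus Y$ for all $M\ge M_0$.
On the compact set $\K\setminus U$, the $p_M$ converge uniformly to $f>0$.
We can therefore fix $M\ge M_0$ such that $p:=p_M$ is positive on $\K\setminus Y$.
Choose $r_0$ with $f-p\in\Sigma[\bx]_{r_0}$.

In case (a), $V=1$, so \eqref{eq:Vp} and Lemma~\ref{lem:absorb} give $p\in\cH$.
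This proves (a).

\emph{Step 3: the upper bound in {\rm(b)}.}
Take $M'>0$ so large that all $A_i+M'p$ are positive on $\K$, and put $W:=V+M'\sum_{i\in I}g_i$.
Then $Wp=\sum_{i\in I}(A_i+M'p)g_i\in\cH$.
Choose $c_1>0$ such that $t:=1-c_1W$ takes values in $(0,1]$ on $\K$.
Since $W>0$ on $Y$, there is $\theta\in(0,1)$ with $t<\theta$ on $Y$.
Now $p\ge0$ on $\K$, and $p>0$ on the compact set $\K\cap\{t\ge\theta\}$.
So $p-c_2(t-\theta)>0$ on $\K$ for small $c_2>0$.
Thus $t$, $2-t$, $(1-t)p$ and $p-c_2(t-\theta)$ all lie in some $\cH_b$.
For $N\ge1$,
\[
p=(1-t)p\sum_{l=0}^{N-1}t^l+t^N\bigl(p-c_2(t-\theta)\bigr)+c_2t^N(t-\theta),
\]
and the first two terms lie in $\cH_{b(N+1)}$.

Fix an integer $\ell\ge3$ with $\theta':=\theta+2/\ell<1$, and let $S:=\ell N$.
The Bernstein polynomials $\binom Si(t/2)^i(1-t/2)^{S-i}$, $0\le i\le S$, lie in $\cH_{bS}$ and sum to $1$.
In this basis, the $i$-th coefficient of $t^N(t-\theta)$ is
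\[
\Bigl(\frac{2(i-N)}{S-N}-\theta\Bigr)\prod_{j=0}^{N-1}\frac{2(i-j)}{S-j}.
\]
It can be negative only if $i\ge N$ and $2i/S<\theta'$.
In that case it is at least $-(2i/S)^N\ge-(\theta')^N$.
Hence $p+c_2(\theta')^N\in\cH_{b\ell N}$.
Taking $N=\lfloor k/(b\ell)\rfloor$ proves the upper bound.

\emph{Step 4: the lower bound in {\rm(b)}.}
This step is a quantitative form of Lasserre's obstruction \cite{Las02,Las13}.
Let $\bfd$ and $r$ be arbitrary.
By Krull's intersection theorem, $J$ is the intersection of the ideals $J+\fm^N$ over all maximal ideals $\fm$ and all $N\ge1$.
Each of these has finite codimension.
Since $\R[\bx]_{2D_+}$ is finite-dimensional, some finite intersection $J'$ of them satisfies $J'\cap\R[\bx]_{2D_+}=J\cap\R[\bx]_{2D_+}$.
Fix a norm on $\R[\bx]/J'$, and let $\|q\|_*$ be the operator norm of multiplication by $q$ on this space.

The set $\{\sigma\in\cC\colon\sigma\le f+1\text{ on }\K\}$ is compact, and $f-\sigma\notin J'$ for each of its elements.
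So $\|f-\sigma\|_*\ge c_3>0$ on this set.
Choose $C\ge1$ with $\|g_i\|_*\le Cg_i(\va)$ for all $i$.
This is possible because $g_i\in J'$ whenever $g_i(\va)=0$.
Suppose that $f+\epsilon=\sigma+\sum_{|\ba|\le k}c_\ba g^\ba$ with $\epsilon\le1$, $\sigma\in\cC$ and $c_\ba\ge0$.
Then
\[
c_3\le\|f-\sigma\|_*\le\epsilon+C^k\sum_\ba c_\ba g^\ba(\va)\le(1+C^k)\epsilon.
\]
Hence $e_k\ge\min\{1,c_3/(1+C^k)\}$, which completes the proof of (b).

The lower bounds in (b) and (c) were proved for all $\bfd$ and $r$, and $e_k$ is nonincreasing in $k$.
This gives the last assertion.
\end{proof}

\end{document}
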